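# Convex Optimization from Compressed or Private Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a Lipschitz convex function on the unit ball of $\mathbb R^d$ by an optimizer that receives only a short or differentially private message about each first-order query. If every message is one bit, a cutting plane method reaches any inverse-polynomial accuracy with $\tilde O(d^2)$ queries. Basu, Jiang, Kerger and Molinaro conjectured that the quadratic dependence on $d$ is necessary even when the bit may be an arbitrary function of the value and subgradient, and proved a lower bound of $\tilde\Omega(d^{8/7})$. We prove the quadratic lower bound. With $b$-bit messages, every randomized algorithm needs $\Omega\big(d^2\log(1/\alpha)/(b+\log d)\big)$ gradients to reach accuracy $\alpha\le d^{-2}$, even if each message summarizes a whole minibatch. With $\varepsilon$-locally private messages it needs $\Omega(d^2\log(1/\alpha)/\varepsilon^2)$ gradients. We also determine the complexity of $b$-bit queries at every accuracy: it is $\frac db\min\{\alpha^{-2},d\log(1/\alpha)\}$, up to factors polylogarithmic in $d$ alone.

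## 1 Introduction

In distributed and private learning, the optimizer often does not see the gradients it requests. An intermediary computes them and forwards a message, which is quantized to save communication or randomized to protect the data. In this paper we determine how much this slows down nonsmooth convex optimization.

Let $f$ be convex and $1$-Lipschitz, and let $\mathcal B$ be the Euclidean unit ball of $\mathbb R^d$. The goal is to find $\hat x\in\mathcal B$ with
$$f(\hat x)\le\min_{x\in\mathcal B}f(x)+\alpha. \tag{1}$$
With full subgradients, the complexity of this problem is $\min\{\alpha^{-2},d\log(1/\alpha)\}$, up to a factor $O(\log d)$ [NY83].

**Baseline.** The optimizer can repeat a query until it has read the whole subgradient. With one-bit messages, this costs a factor $\tilde O(d)$, for a total of $\tilde O(d^2)$ queries at inverse-polynomial accuracy. The solution itself takes only $\tilde O(d)$ bits to describe. Moreover, the optimizer may adapt each question to everything it has learned, so it need not ask about parts of a gradient that are irrelevant. We therefore ask: *can well-chosen questions about the gradients do substantially better than reading them?* We show that they cannot.

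### 1.1 Contributions

Our main contribution is a pair of lower bounds for randomized algorithms with arbitrary, adaptively chosen encodings. Table 1 compares them with upper bounds. Privacy means $\rho$-zero-concentrated differential privacy (zCDP) of each message with respect to one entry of its batch. We write $\bar m$ for the largest allowed batch size and set
$$\kappa\triangleq\min\{\rho\bar m,\sqrt{\rho d}\}.$$

| Messages | Accuracy | Lower bound | Upper bound |
|---|---|---|---|
| $b$ bits | $\alpha\le d^{-2}$ | $\dfrac{d^2\log(1/\alpha)}{b+\log d}$ | $\dfrac{d^2\log d\,\log(1/\alpha)}{b}$ |
| private, $\bar m\le\sqrt{d/\rho}$ | $\alpha\le d^{-2}$ | $\dfrac{d^2\log(1/\alpha)}{\rho\bar m}$ | $\dfrac{d^2\log d\,\log(1/\alpha)}{\rho\bar m}$ |
| private, $\bar m=\infty$ | $\alpha\le d^{-2}$ | $d^{3/2}\sqrt{\log(1/\alpha)/\rho}$ | $d^{3/2}\log d\,\log(1/\alpha)/\sqrt\rho$ |
| $b$ bits, single-point | $\alpha\ge d^{-1/2}$ | $\dfrac{d}{\alpha^2(b+\log(1/\alpha))}$ | $\dfrac{d}{\alpha^2b}$ |
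| private, single-point | $\alpha\ge d^{-1/2}$ | $\dfrac{d}{\alpha^2(\kappa+\log(1/\alpha))}$ | $\dfrac{d}{\alpha^2\kappa}$ |

*Table 1: Number of gradient evaluations, up to constants, for $b,\rho\le d$. "Single-point" means that all queries in a batch are at the same point. The upper bounds in the second and third rows assume $\alpha\ge e^{-d}$.*

**Lower Bound at High Accuracy.** The hard function is a maximum of $k=\Theta(d)$ random linear functions, which we call rows. We show that an accurate minimizer, together with any $k-1$ rows, typically reveals $\Omega(d\log(1/\alpha))$ bits about the remaining row. Each subgradient involves only one row. Hence, after $N$ evaluations, a typical row has influenced only $O(N/k)$ messages, and those messages must carry all of these bits (Section 3).

**Lower Bound at Every Accuracy.** A coarse solution reveals little about any one row, but it must correlate with the sum of the rows. For single-point batches, we show that the posterior means of the rows are orthogonal in expectation. Learning the sum therefore costs about as much as learning every row. This bound holds even if exact function values are free (Section 4).

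**Matching Algorithms.** The upper bounds combine known techniques. We include them, with proofs, to show that the lower bounds are nearly tight (Section 2).

### 1.2 Related Work

Basu, Jiang, Kerger and Molinaro [BJKM23] introduced the general binary oracle. They gave an $\tilde O(d^2)$ upper bound and derived their $\tilde\Omega(d^{8/7})$ lower bound from the memory lower bound of [MSSV22]. Later memory lower bounds [BZJ23, Bla24] strengthen this route for deterministic algorithms and for separation oracles. Basu, Kerger and Molinaro [BKM25] proved quadratic bounds for two restricted kinds of question: bits of a coordinate, and signs of inner products.

Menart and Nikolov [MN25] studied private and information-limited intermediaries with minibatches. For $d\ge\alpha^{-2}$, they proved lower bounds of order $\min\{\sqrt d/\alpha^2,\ d/\log(1/\alpha)\}$ for constant privacy, and $\min\{d/(b\alpha^2),\ d/\log(1/\alpha)\}$ for $b$ bits. Neither exceeds $d$. Section 3 shares their idea of charging information to one hidden vector at a time.

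For algorithms that see only exact function values, near-quadratic lower bounds were proved by Kerger [Ker26] and, for randomized algorithms, by Zhang et al. [Zha26]. Section 4 follows the latter in tracking posterior means for a random maximum of linear functions, and extends the argument to arbitrary messages about the gradient. A similar additivity is used in distributed estimation [BHÖ20].

For *stochastic* gradients, the cost of compression and local privacy is understood [MT20, ACMT21]. Those lower bounds rely on fresh noise in every gradient, so they do not apply to exact gradients.

### 1.3 Notation and Oracle Model

Norms are Euclidean and logarithms are natural. The symbols $c>0$ and $d_0$ denote universal constants.

An instance is a convex function $f$ with a fixed selection $g(x)\in\partial f(x)$ satisfying $\|g(x)\|\le1$. In each round, the algorithm chooses points $x_1,\dots,x_m\in\mathcal B$, with $1\le m\le\bar m$, and a Markov kernel $Q$ on $(\mathbb R\times\mathbb R^d)^m$. It pays $m$ gradient evaluations and receives
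$$Y\sim Q\big((f(x_1),g(x_1)),\dots,(f(x_m),g(x_m))\big).$$
We consider two restrictions on the kernels.

- **Capacity $\Gamma$.** There is a distribution $\nu$ with $\mathrm{KL}(Q(u)\|\nu)\le\Gamma$ for every input $u$. A $b$-bit message satisfies this with $\Gamma=b\log2$.
- **$\rho$-zCDP** [BS16]. If $u,u'$ differ in one entry, then for every $a>1$ the Rényi divergence of order $a$ between $Q(u)$ and $Q(u')$ is at most $\rho a$. An $\varepsilon$-DP kernel is $\varepsilon^2/2$-zCDP. Local privacy is the case $\bar m=1$.

The general binary oracle is the case $b=\bar m=1$. An algorithm *solves (1) with $N$ gradients* if it pays at most $N$ on every sequence of messages and succeeds with probability at least $2/3$ on every instance.

## 2 Algorithms

At low accuracy, stochastic gradient descent with the usual unbiased encodings suffices [BST14, DJW18, MT20].

**Proposition 2.1.** *Let $1\le b\le d$, $0<\rho\le d$ and $\alpha\le1/2$. Problem (1) can be solved with $O(d/(b\alpha^2))$ gradients using $b$-bit messages and batches of size one. It can be solved with $O(d/(\kappa\alpha^2))$ gradients using $\rho$-zCDP messages and single-point batches.*

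At high accuracy, we use a cutting plane method that normalizes the gradient in the geometry of the current feasible set. The precision required for each cut then does not depend on $\alpha$. Rounding cuts in this geometry follows [VWW20], and making cuts private with Gaussian noise follows [HSU24].

> **Algorithm 1: RescaledCuttingPlane**
>
> Set $K=\mathcal B$, $\tau=\alpha/(d+1)$ and $\delta=1/(10(d+1))$. Repeat:
> 1. Let $x$ and $C$ be the mean and covariance of the uniform distribution on $K$.
> 2. Query $x$ to obtain $\hat h$ with $\|\hat h-h\|\le\delta$, where
> $$h=\frac{C^{1/2}g(x)}{\max\{\|C^{1/2}g(x)\|,\tau\}}.$$
> 3. If $\|\hat h\|<0.9$, output $x$ and halt.
> 4. Replace $K$ by $\{u\in K:\langle\hat h,C^{-1/2}(u-x)\rangle\le1/5\}$.

**Lemma 2.2.** *Algorithm 1 halts after $O(d\log(2d/\alpha))$ iterations, and its output satisfies (1).*

With bits, we implement Step 2 by a net. With privacy, we use repeated clipping and recentering, as in [BDKU20].

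**Theorem 2.3.** *Let $d\ge d_0$. In the setting of Proposition 2.1, $O(d^2\log d\,\log(d/\alpha)/b)$ gradients suffice with $b$-bit messages. If also $\alpha\ge e^{-d}$, then $O(d^2\log d\,\log(d/\alpha)/\kappa)$ gradients suffice with $\rho$-zCDP messages.*

The proofs are in Appendix B.

## 3 Lower Bound at High Accuracy

### 3.1 The Hard Instance

Fix $3\le k\le d/40000$. Let $\Xi$ be a $k\times d$ matrix with independent rows $\xi_i\sim\mathcal N(0,I_d)$, and define
$$f(x)\triangleq\frac1{2\sqrt d}\max_{i\in[k]}\langle\xi_i,x\rangle. \tag{2}$$
The *active row* at $x$ is the maximizer $i$ of least index, and $g(x)=\xi_i/(2\sqrt d)$. Let $p=\sum_iw_i\xi_i$ be the point of least norm in the convex hull of the rows, where $w$ is a probability vector. Let $\bar\xi$ be the average of the rows.

Let $\mathcal E$ be the event that all $k$ singular values of $\Xi$ lie in $[0.99\sqrt d,1.01\sqrt d]$. By Lemma A.1, $\Pr(\mathcal E)\ge1-10^{-4}$ for $d\ge d_0$. On $\mathcal E$, the instance is $1$-Lipschitz.

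**Lemma 3.1.** *On $\mathcal E$, the following hold.*

1. $0.99\sqrt{d/k}\le\|p\|\le\|\bar\xi\|\le1.01\sqrt{d/k}$.
2. *At most $k/6$ indices $i$ have $w_i<1/(2k)$.*
3. *Every $\hat x$ satisfying (1) has $\max_i\langle\xi_i,\hat x\rangle\le-\|p\|+2\alpha\sqrt d$.*

### 3.2 Recovering a Row from the Solution

Let $P_j$ be the orthogonal projection onto the complement of the span of the rows other than $\xi_j$. Define $\theta_j\triangleq P_j\xi_j/\|P_j\xi_j\|$. Given the other rows, $\theta_j$ is uniform on the unit sphere of a space of dimension $d-k+1$. The next lemma shows that a good solution locates it precisely.

**Lemma 3.2.** *Suppose that $\mathcal E$ holds, $\alpha\le d^{-2}$, $w_j\ge1/(2k)$, and $\hat x$ satisfies (1). Then $P_j\hat x\ne0$ and*
$$\left\|\theta_j+\frac{P_j\hat x}{\|P_j\hat x\|}\right\|\le\alpha^{1/8}. \tag{3}$$

### 3.3 Information about One Row

Let $f_{-j}$ be the function (2) with row $j$ deleted, and let $n_0\triangleq10N/k$. The *$j$-truncated run* agrees with the real run until a batch would bring the number of queries with active row $j$ above $n_0$. That batch and all later batches are answered using $f_{-j}$.

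**Lemma 3.3.** *Fix $j$, the other rows, and the coins of the algorithm. Let $\mathbb P_\xi$ be the law of the messages in the $j$-truncated run when $\xi_j=\xi$. There is a law $\mathbb P_0$ such that $\mathrm{KL}(\mathbb P_\xi\|\mathbb P_0)\le\Lambda$ for every $\xi$, where*
$$\Lambda=\begin{cases}n_0(\Gamma+\log k)+2N/k&\text{for capacity }\Gamma,\\ \rho\,n_0\min\{\bar m,n_0\}&\text{for }\rho\text{-zCDP}.\end{cases}$$

Combining the last two lemmas gives our main result.

**Theorem 3.4.** *Let $d\ge d_0$ and $\alpha\le d^{-2}$. Suppose that an algorithm solves (1) with $N$ gradients, using arbitrary batches.*

1. *If its kernels have capacity $\Gamma$, then*
$$N\ge\frac{c\,d^2\log(1/\alpha)}{\Gamma+\log d}.$$
2. *If its kernels are $\rho$-zCDP, then*
$$N\ge c\max\left\{\frac{d^2\log(1/\alpha)}{\rho\bar m},\ d^{3/2}\sqrt{\frac{\log(1/\alpha)}\rho}\right\}.$$

The proofs are in Appendix C.

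## 4 Lower Bound at Every Accuracy

We now consider single-point batches. Let $\gamma=\Gamma$ for kernels of capacity $\Gamma$, and let $\gamma=\kappa$ for private kernels.

We again use instance (2), and define an enlarged transcript $\Pi$. It contains the coins of the algorithm. For each round $t$, with query point $x_t$ and batch size $m_t$, it also contains:

- the active index $i_t$ and the exact value $v_t=\langle\xi_{i_t},x_t\rangle$;
- the whole row $\xi_{i_t}$, if the kernels are private and $\rho m_t^2>d$ (we call such a round *large*);
- the message $Y_t$.

Let $M\triangleq\mathbb E[\Xi\mid\Pi]$, with rows $M_i$ and Frobenius norm $\|M\|$. The first lemma says that knowledge of different rows adds up without cross terms. The second bounds the total knowledge.

**Lemma 4.1.** $\mathbb E\|\sum_iM_i\|^2=\mathbb E\|M\|^2$.

**Lemma 4.2.** $\mathbb E\|M\|^2\le9N(\gamma+\log k)$.

**Theorem 4.3.** *Let $d\ge d_0$, $\alpha\le1/40$ and $k_\alpha=\min\{\alpha^{-2},d\}$. Every algorithm that solves (1) with single-point batches needs*
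$$N\ge\frac{c\,d\,k_\alpha}{\gamma+\log k_\alpha}$$
*gradients, even if it also receives the exact value of $f$ at every query.*

The proofs are in Appendix D. Together, our bounds determine the complexity of $b$-bit queries.

**Corollary 4.4.** *Let $d\ge d_0$, $\alpha\le1/40$, $1\le b\le d$ and $\bar m=1$. Set $F=\frac db\min\{\alpha^{-2},d\log(1/\alpha)\}$. The optimal number of $b$-bit queries is $\Omega(F/\log^2d)$ and $O(F\log d)$.*

**Remark 4.5.** The lower bounds apply to empirical risk minimization by taking every loss equal to $f$. For constant $\rho$ and unrestricted batch size, DP-SGD uses $O(\sqrt d/\alpha^2)$ gradients. Theorem 4.3 shows that this is optimal among single-point methods whenever $d\ge\alpha^{-2}$. The bound of [MN25] covers general batches, but is tight only for $d=\tilde\Omega(\alpha^{-4})$.

## 5 Conclusion and Limitations

We showed that nonsmooth convex optimization at inverse-polynomial accuracy requires $\tilde\Theta(d^2)$ one-bit queries, however the questions are chosen. Three gaps remain. At high accuracy, our bounds differ by a factor $\log d$ when $b\ge\log d$, and by $\log^2d$ when $b=1$. For private batches of unrestricted size, the dependence on $\log(1/\alpha)$ is not tight. Finally, Theorem 4.3 does not cover batches that mix different query points.

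## A Preliminaries

**Lemma A.1** ([DS01, LM00]). *For $k\le d$, all singular values of a standard Gaussian $k\times d$ matrix are within $\sqrt k+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$. Also, $\Pr(\chi^2_d\ge5d)\le e^{-d}$.*

**Lemma A.2** ([KLS95, LV07]). *Let $U$ be uniform on a convex body in $\mathbb R^d$, with mean zero and identity covariance. The body lies in the ball of radius $d+1$ about the origin. For every unit vector $v$, the variable $\langle v,U\rangle$ has density at most $1$ and is nonnegative with probability at least $1/e$.*

**Lemma A.3** ([BS16]). *If $Q$ is $\rho$-zCDP and $u,u'$ differ in $s$ entries, then $\mathrm{KL}(Q(u)\|Q(u'))\le\rho s^2$. Averaging $m$ vectors of norm at most one and adding $\mathcal N(0,\frac2{\rho m^2}I_d)$ is $\rho$-zCDP.*

**Lemma A.4.** *For probability measures $\mathbb P,\mathbb P_0$, a $\mathbb P$-integrable function $\psi$, and an event $\mathcal A$,*
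$$\mathbb E_{\mathbb P}\psi\le\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log\mathbb E_{\mathbb P_0}e^\psi,\qquad \mathbb P(\mathcal A)\log\frac1{\mathbb P_0(\mathcal A)}\le\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log2.$$

These are the Donsker–Varadhan inequality and the standard consequence of data processing.

## B Proofs for Section 2

For private messages, set $m=\min\{\bar m,\lceil\sqrt{d/\rho}\rceil\}$. Since $\rho\le d$,
$$\rho m^2\le4d\quad\text{and}\quad\rho m\ge\kappa. \tag{4}$$

*Proof of Proposition 2.1.* Projected SGD with unbiased gradient estimates of second moment at most $V$ has expected error at most $\sqrt{V/T}$ after $T$ steps. By Markov's inequality, $\lceil9V/\alpha^2\rceil$ steps suffice.

For one bit, draw $z\sim\mathcal N(0,I_d)$ and request a random sign $s$ with mean $\|g\|\operatorname{sign}\langle z,g\rangle$. Then $\sqrt{\pi/2}\,sz$ has mean $g$ and second moment $\pi d/2$. Averaging $b$ independent copies gives $V\le1+\pi d/(2b)$.

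For privacy, Lemma A.3 gives $V\le1+2d/(\rho m^2)$ at a cost of $m$ gradients per step. By (4), $mV=O(d/\kappa)$. ∎

*Proof of Lemma 2.2.* Let $x^\star$ minimize $f$ on $\mathcal B$. Set $\beta=\tau/20$ and $S=(1-\beta)x^\star+\beta\mathcal B$. Then $x^\star\in S\subseteq\mathcal B$, and every $u\in S$ satisfies $\|u-x^\star\|\le\tau/10$.

We show by induction that $S\subseteq K$. Convexity gives $\langle g(x),x^\star-x\rangle\le0$, so $\langle g(x),u-x\rangle\le\tau/10$ for $u\in S$. By Lemma A.2,
$$\langle\hat h,C^{-1/2}(u-x)\rangle\le\frac{\langle g(x),u-x\rangle}{\max\{\|C^{1/2}g(x)\|,\tau\}}+\delta(d+1)\le\frac15.$$
Hence Step 4 keeps $S$.

In Step 4 we have $\|\hat h\|\ge0.9$. In isotropic coordinates, the cut is therefore within distance $1/4$ of the mean. By Lemma A.2, it removes at least a fraction $1/e-1/4\ge0.1$ of the volume. Since $S$ has volume $\beta^d\operatorname{vol}(\mathcal B)$, there are at most $10d\log(1/\beta)$ cuts.

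When the algorithm halts, $\|h\|<1$, so $\|C^{1/2}g(x)\|<\tau$. Since $x^\star\in K$,
$$f(x)-f(x^\star)\le\langle C^{1/2}g(x),C^{-1/2}(x-x^\star)\rangle\le\tau(d+1)=\alpha.\qquad∎$$

*Proof of Theorem 2.3.* The unit ball has a $\delta$-net of size at most $(3/\delta)^d$. Reading the index of a net point nearest to $h$ takes $O(d\log d/b)$ queries. With Lemma 2.2, this proves the first claim.

For privacy, start from $h_0=0$. At stage $\ell$, the kernel computes $2^\ell(h-h_\ell)$ separately from each of its $m$ entries. It projects these vectors onto the unit ball and applies the mechanism of Lemma A.3. Repeat this $\lceil64d/(\rho m^2)\rceil$ times, let $y$ be the average message, and set $h_{\ell+1}=h_\ell+2^{-\ell}y$. By (4), a stage costs $O(d/\kappa)$ gradients.

Suppose $\|h-h_\ell\|\le2^{-\ell}$. Then the projection has no effect, and the noise in $y$ has variance at most $1/(32d)$ per coordinate. By Lemma A.1, its norm is at most $1/2$ with probability at least $1-e^{-d}$. In that case $\|h-h_{\ell+1}\|\le2^{-\ell-1}$.

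Thus $O(\log d)$ stages implement Step 2. Stop the algorithm if it exceeds the iteration bound of Lemma 2.2. For $\alpha\ge e^{-d}$, the total failure probability is $O(e^{-d}d^2\log d)\le1/3$. ∎

## C Proofs for Section 3

*Proof of Lemma 3.1.* On $\mathcal E$,
$$0.99\sqrt d\,\|w\|\le\|p\|\le\|\bar\xi\|\le1.01\sqrt{d/k}.$$
Since $\|w\|\ge1/\sqrt k$, Item 1 follows. The same inequalities give
$$\sum_i(w_i-1/k)^2=\|w\|^2-1/k\le0.041/k.$$
Each index with $w_i<1/(2k)$ contributes at least $1/(4k^2)$. There are therefore at most $0.164k$ such indices, which proves Item 2.

Optimality of $p$ gives $\langle\xi_i,p\rangle\ge\|p\|^2$ for every $i$. Hence $f(-p/\|p\|)\le-\|p\|/(2\sqrt d)$, which proves Item 3. ∎

*Proof of Lemma 3.2.* Let $u=-p/\|p\|$. Since $p$ is a convex combination of the rows, Lemma 3.1 gives $\langle p,\hat x\rangle\le-\|p\|+2\alpha\sqrt d$. Therefore
$$\|\hat x-u\|^2\le2-2\langle u,\hat x\rangle\le\frac{4\alpha\sqrt d}{\|p\|}\le5\alpha\sqrt k.$$

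Next, $P_ju=-w_jP_j\xi_j/\|p\|$ is a positive multiple of $-\theta_j$. The vector $P_j\xi_j$ is a linear combination of the rows with coefficient $1$ on $\xi_j$, so its norm is at least $0.99\sqrt d$. Hence
$$\|P_ju\|\ge\frac1{2k}\cdot\frac{0.99\sqrt d}{1.01\sqrt{d/k}}\ge\frac1{3\sqrt k}.$$
Using $k\le d/40000$ and $d\le\alpha^{-1/2}$, we obtain
$$\frac{\|P_j\hat x-P_ju\|}{\|P_ju\|}\le7\sqrt\alpha\,k^{3/4}\le\frac{\alpha^{1/8}}2.$$
In particular $P_j\hat x\ne0$. Now (3) follows from the inequality $\big\|\frac a{\|a\|}-\frac{a'}{\|a'\|}\big\|\le2\|a-a'\|/\|a\|$. ∎

*Proof of Lemma 3.3.* Fix the messages before round $t$. They determine the batch and the kernel $Q_t$. Let $u_t$ be the input to the kernel in the truncated run, and let $u_t^0$ be the input computed from $f_{-j}$. The latter does not depend on $\xi_j$.

If row $j$ is not active at a point, deleting it changes neither the value nor the selected subgradient there. Let $s_t$ be the number of entries in which $u_t$ and $u_t^0$ differ. Then, on every run,
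$$s_t\le\bar m\quad\text{and}\quad\sum_ts_t\le n_0.$$

*Private kernels.* Let $\mathbb P_0$ draw each message from $Q_t(u_t^0)$. By the chain rule and Lemma A.3,
$$\mathrm{KL}(\mathbb P_\xi\|\mathbb P_0)\le\rho\,\mathbb E\sum_ts_t^2\le\rho\,n_0\min\{\bar m,n_0\}.$$

*Kernels of capacity $\Gamma$.* Let $\nu_t$ witness the capacity of $Q_t$. Let $\mathbb P_0$ draw each message from the mixture
$$\Big(1-\frac1k\Big)Q_t(u_t^0)+\frac1k\nu_t.$$
If $s_t=0$, comparison with the first component bounds the divergence in round $t$ by $-\log(1-1/k)\le2/k$. If $s_t\ge1$, comparison with the second bounds it by $\Gamma+\log k$. There are at most $N$ rounds of the first kind and at most $n_0$ of the second. The chain rule gives the claim. ∎

*Proof of Theorem 3.4.* Take $k=\lfloor d/40000\rfloor$, and draw $j$ uniformly from $[k]$, independently of everything else. In the real run:

- With probability at least $0.66$, the event $\mathcal E$ holds and $\hat x$ satisfies (1).
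- With probability at most $1/6$, the event $\mathcal E$ holds and $w_j<1/(2k)$.
- With probability at most $1/10$, row $j$ is active at more than $n_0$ queries. This is because the $k$ counts sum to at most $N$.

Outside the last event, the real and $j$-truncated runs coincide under the natural coupling.

Let $\mathbb P$ be the joint law of $j$, $\Xi$, the coins, and the messages of the $j$-truncated run. Let $\mathcal A$ be the event that its output satisfies $P_j\hat x\neq0$ and (3). By Lemma 3.2,
$$\mathbb P(\mathcal A)\ge0.66-\tfrac16-\tfrac1{10}\ge\tfrac13.$$

Let $\mathbb P_0$ be the corresponding joint law with messages drawn from the reference law of Lemma 3.3. Then $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le\Lambda$. Under $\mathbb P_0$, given $j$ and the other rows, the output is independent of $\theta_j$.

On the unit sphere of $\mathbb R^D$, the points within distance $r\le1$ of a fixed unit vector have measure at most $r^{D-1}$. Indeed, their convex hull lies in a ball of radius $r$, and surface area is monotone on convex bodies. Taking $D=d-k+1$ gives
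$$\mathbb P_0(\mathcal A)\le\alpha^{(d-k)/8}\le\alpha^{d/16}.$$
By Lemma A.4, for $d\ge d_0$,
$$\Lambda\ge\frac d{48}\log\frac1\alpha-\log2\ge\frac d{50}\log\frac1\alpha. \tag{5}$$

For capacity $\Gamma$, we have $\Lambda\le12N(\Gamma+\log k)/k$. For private kernels, we have both $\Lambda\le10\rho\bar mN/k$ and $\Lambda\le100\rho N^2/k^2$. Substituting these into (5), with $k=\Theta(d)$, proves the theorem. ∎

## D Proofs for Section 4

*Proof of Lemma 4.1.* We show by induction on the rounds that the rows are independent given the transcript. This holds initially.

Suppose it holds before round $t$, and condition on the past, which fixes $x_t$. Given $\xi_i$, with $v=\langle\xi_i,x_t\rangle$, the event $i_t=i$ says that
$$\langle\xi_\ell,x_t\rangle<v\ \text{ for }\ell<i,\qquad\langle\xi_\ell,x_t\rangle\le v\ \text{ for }\ell>i.$$
Each condition restricts one other row, and depends on $\xi_i$ only through $v$. The rows therefore remain independent given $(i_t,v_t)$. Given this pair, the rest of the round is a randomized function of $\xi_{i_t}$ alone. Conditioning on it also preserves independence.

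For $i\ne\ell$, it follows that
$$\mathbb E\langle M_i,M_\ell\rangle=\mathbb E\big[\mathbb E[\langle\xi_i,\xi_\ell\rangle\mid\Pi]\big]=\mathbb E\langle\xi_i,\xi_\ell\rangle=0.$$
Expanding $\|\sum_iM_i\|^2$ proves the lemma. ∎

*Proof of Lemma 4.2.* Let $\mathbb P$ be the law of $(\Xi,\Pi)$. We define a reference law $\mathbb P_0$ with the same distribution of $\Xi$ and of the coins. In round $t$:

1. The index $i_t$ is uniform on $[k]$, independently of everything else.
2. The value $\langle\xi_{i_t},x_t\rangle$ is revealed. In a large round, so is $\xi_{i_t}$.
3. In a large round, $Y_t$ is generated from the revealed row by the same rule as under $\mathbb P$. Otherwise $Y_t\sim\nu_t$. Here $\nu_t$ witnesses the capacity or, for a private kernel, is its output law on a fixed input.

*Bounding the divergence.* The index contributes $\log k$ per round, and Item 2 contributes nothing. The message contributes nothing in a large round. In any other round, it contributes at most $\Gamma$, or at most $\rho m_t^2$ by Lemma A.3. In the private case $\rho m_t^2\le d$, which implies $\rho m_t^2\le m_t\kappa$. By the chain rule,
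$$\mathrm{KL}(\mathbb P\|\mathbb P_0)\le N(\gamma+\log k). \tag{6}$$

*The reference posterior.* Under $\mathbb P_0$, the transcript depends on $\Xi\in\mathbb R^{kd}$ only through adaptively chosen linear measurements. A large round reveals $d\le m_t\kappa$ dimensions, and any other round reveals at most one. Their span $V$ thus has dimension at most $N(1+\gamma)$.

Orthonormalize the measurements as they are made. By rotation invariance, each new coordinate is standard Gaussian given the past. Moreover, given $\Pi$, the component of $\Xi$ orthogonal to $V$ is standard Gaussian on $V^\perp$. Let $Z$ be the norm of the component in $V$, which is determined by $\Pi$. Since $\mathbb Ee^{\chi_1^2/4}=\sqrt2$,
$$\mathbb E_{\mathbb P_0}e^{Z^2/4}\le2^{N(1+\gamma)/2}. \tag{7}$$

*Changing measure.* Regard $M=\mathbb E_{\mathbb P}[\Xi\mid\Pi]$ as a fixed measurable function of $\Pi$, and let
$$\psi=\tfrac13\langle M,\Xi\rangle-\tfrac16\|M\|^2.$$
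Then $\mathbb E_{\mathbb P}\psi=\frac16\mathbb E_{\mathbb P}\|M\|^2$. Under the reference law,
$$\mathbb E_{\mathbb P_0}[e^\psi\mid\Pi]\le\exp\Big(\tfrac13\|M\|Z+\tfrac1{18}\|M\|^2-\tfrac16\|M\|^2\Big)\le e^{Z^2/4}.$$
By Lemma A.4, (6), (7) and $\log k\ge1$,
$$\mathbb E_{\mathbb P}\|M\|^2\le6N(\gamma+\log k)+3N(1+\gamma)\le9N(\gamma+\log k).\qquad∎$$

*Proof of Theorem 4.3.* Take $k=\lfloor\min\{1/(500\alpha^2),\,d/40000\}\rfloor$. Then $k\ge3$, $k=\Theta(k_\alpha)$ and $2\alpha\sqrt k\le0.09$. The transcript $\Pi$ contains the exact function values, so it determines $\hat x$.

On $\mathcal E$, Lemma 3.1 gives $\langle\bar\xi,\hat x\rangle\le-0.9\sqrt{d/k}$ when the algorithm succeeds, and $\langle\bar\xi,\hat x\rangle\le1.01\sqrt{d/k}$ when it fails. Since $\mathbb E\|\bar\xi\|^2=d/k$, the Cauchy–Schwarz inequality bounds the contribution of $\mathcal E^c$ by $0.01\sqrt{d/k}$. Therefore
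$$\mathbb E\langle\bar\xi,\hat x\rangle\le\Big(\Pr(\mathcal E)\big(-0.6+\tfrac{1.01}3\big)+0.01\Big)\sqrt{d/k}\le-\tfrac14\sqrt{d/k}.$$
On the other hand, $\|\hat x\|\le1$, so Lemmas 4.1 and 4.2 give
$$\mathbb E\langle\bar\xi,\hat x\rangle=\frac1k\,\mathbb E\Big\langle\sum_iM_i,\hat x\Big\rangle\ge-\frac3k\sqrt{N(\gamma+\log k)}.$$
Comparing the two bounds yields $N\ge dk/(144(\gamma+\log k))$. ∎

*Proof of Corollary 4.4.* For the upper bound, use Proposition 2.1 when $\alpha^{-2}\le d\log(1/\alpha)$. Otherwise $\log(d/\alpha)=O(\log(1/\alpha))$, and Theorem 2.3 applies.

For the lower bound, note that $b+\log d=O(b\log d)$. Use Theorem 3.4 when $\alpha\le d^{-2}$. Otherwise $\log(1/\alpha)\le2\log d$, and Theorem 4.3 applies. ∎
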